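# Dense Solvability and Non-Existence for Elliptic Quasi-Variational Systems with Pointwise Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of quasi-variational inequalities for $-\Delta+1$ in $H^1(\Omega)^m$ with pointwise constraints $u_i\ge k_i(x,u_1,\dots,u_m)$. Here $\Omega\subset\mathbf R^N$ is a bounded smooth domain, and the $k_i$ are only assumed to be Lipschitz continuous and bounded above. Kano, Kenmochi and Murase solved systems of this type for $N=1$. We prove that, for all $N$ and $m$, the associated mapping has approximate fixed points in the $H^1$-norm. Hence the system is solvable for a dense set of pairs consisting of a force and an additive perturbation of the obstacles. No monotonicity, convexity, smallness or Mosco continuity is required. We also prove that exact solvability can fail: there are smooth bounded obstacles for which no solution exists, with $m=2$ if $N\ge3$ and with $m=3$ if $N=2$. With $N$ more components, these obstacles can be taken independent of $x$.

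## 1. Introduction

Let $\Omega$ be a bounded connected open set in $\mathbf R^N$ with smooth boundary, let $X:=H^1(\Omega)^m$, and let $L:X\to X^*$ be the operator $-\Delta+1$ with the natural boundary condition, acting on each component. Given $f\in X^*$ and $k:\bar\Omega\times\mathbf R^m\to\mathbf R^m$, we look for $u\in X$ such that

$$u\in K(u),\qquad \langle Lu-f,u-w\rangle\le0,\quad\forall w\in K(u),\tag{1.1}$$

where

$$K(v):=\{w\in X;\ w_i\ge k_i(\cdot,v)\ \text{a.e. on }\Omega,\ i=1,\dots,m\}.\tag{1.2}$$

Quasi-variational inequalities go back to A. Bensoussan and J. L. Lions [3]. Apart from contraction arguments for weak coupling, their existence theory has two main methods. The order method of L. Tartar [18] needs obstacles which increase with the unknown. The compactness method of J. L. Joly and U. Mosco [10], developed further in [11,12], needs $K(v_n)\to K(v)$ in the sense of Mosco whenever $v_n\to v$ weakly. This holds if the obstacles converge uniformly, or weakly in $W^{1,q}$ with $q>2$ (L. Boccardo and F. Murat [4]), but weak convergence in $H^1$ is not enough; see G. Dal Maso [8] and the survey [16]. In [2, Theorem 2.19] weakly continuous obstacle mappings are admitted under a further hypothesis, which for (1.1) is the weak lower semicontinuity of $v\mapsto\langle Lv,v-k(\cdot,v)\rangle$. Related probabilistic results [6,9] concern convex sets of admissible values, such as those of optimal switching.

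R. Kano, N. Kenmochi and Y. Murase [11, Application 4.4] observed that for $N=1$ no structure is needed. They solved quasi-linear systems with two components for arbitrary Lipschitz obstacles $k_i(u_1,u_2)$ bounded above. They confined their pointwise obstacle problems to $N=1$ because the Mosco condition was not available in higher dimensions. Our purpose is to determine how much of their existence theorem survives for (1.1) when $N\ge2$. We show that existence for all data is false, and that existence for a dense set of data is true without any further hypothesis on $k$.

Both results come from one phenomenon. For $N\ge2$, approximate solutions may touch their obstacles at the tops of many thin spikes. The spikes disappear in the weak limit, but their reaction remains, and it may act where the limit is not in contact. This is the "strange term" of D. Cioranescu and F. Murat [7]. In the counterexample, a feedback forces such a term to appear. The underlying fact, that a limit of capacitary potentials need not be a capacitary potential, is also responsible for non-existence in shape optimization (G. Buttazzo and G. Dal Maso [5]).

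In the existence proof we make use of the spikes. We enlarge the obstacle by all states over which an almost admissible spike can be built, and we penalize the enlarged obstacle exponentially. The resulting reaction is then realized by an array of spikes of the critical size of [7]. The main step is an a priori estimate for the penalized problem (Lemma 3.1). It is obtained by differentiating a monotone curve, in the spirit of M. Struwe's monotonicity trick [17].

## 2. Main results

Throughout the paper we assume:

**(H)** $k$ is Lipschitz continuous on $\bar\Omega\times\mathbf R^m$, and $k_i\le k^*$, $i=1,\dots,m$, for a constant $k^*$.

We put $|v|_X^2:=\langle Lv,v\rangle$. For $z\in\mathbf R^m$ we write $|z|:=\sum_i|z_i|$, and $\mathbf 1:=(1,\dots,1)$. Inequalities between vectors are understood componentwise. We denote by $G$ both $L^{-1}$ and its kernel, the Neumann Green function, which is bounded below by a positive constant.

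For $f\in X^*$ and $h\in X$, let $P(f,h)$ be problem (1.1) with $K(u)+h$ in place of $K(u)$, so that the constraint reads $u\ge k(\cdot,u)+h$. Let $S_fv$ be the unique solution of the variational inequality with force $f$ and fixed constraint set $K(v)$. The solutions of $P(f,0)$ are the fixed points of $S_f$. The range of $S_f$ is bounded in $X$, because $k^*\mathbf 1\in K(v)$ for all $v$.

**Theorem 2.1.** *Let $N,m\ge1$ and assume* (H). *Then, for every $f\in X^*$,*

$$\inf_{u\in X}|u-S_fu|_X=0 .$$

Such a conclusion is not automatic in the absence of compactness: every non-compact closed convex set in a Banach space has a Lipschitz self-mapping without approximate fixed points [14].

**Theorem 2.2.** *Let $N,m\ge1$ and assume* (H).

(a) *The set of $(f,h)$ for which $P(f,h)$ has a solution is dense in $X^*\times X$.*

(b) *If moreover $k$ is of class $C^1$ and $f\in L^\infty(\Omega)^m$, then the set of $h$ for which $P(f,h)$ has a solution is dense in $X$.*

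**Theorem 2.3.** *Let $N\ge2$, and put $m_0:=3$ if $N=2$ and $m_0:=2$ if $N\ge3$. On every domain $\Omega$ as above the following hold.*

(a) *If $m\ge m_0$, there is a function $k\in C^\infty$, bounded together with each of its derivatives, such that $P(0,0)$ has no solution.*

(b) *If $m\ge m_0+N$, there are such a function $k$, independent of $x$, and $f\in C^\infty(\bar\Omega)^m$ such that $P(f,0)$ has no solution.*

For comparison we record what the classical methods give.

**Proposition 2.1.** *Assume* (H). *If $N=1$ or $m=1$, then $P(f,0)$ has a solution for every $f\in X^*$.*

**Proof.** The comparison principle gives

$$|S_fv-S_fv'|_{L^\infty}\le C|v-v'|_{L^\infty}.\tag{2.1}$$

If $N=1$, then $X$ is compactly embedded in $C(\bar\Omega)^m$ and Schauder's theorem applies (cf. [11]).

Let $m=1$. Problem (1.1) is equivalent to

$$Lu-f\ge0,\qquad u-k(\cdot,u)\ge0,\qquad\langle Lu-f,u-k(\cdot,u)\rangle=0.\tag{2.2}$$

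So it is unchanged if $k(x,r)$ is replaced by $(1-t)r+tk(x,r)$, which is non-decreasing in $r$ for small $t>0$. Let $\bar u$ solve the obstacle problem with force $f$ and obstacle $k^*$. The new solution mapping is increasing and maps the order interval $[Gf,\bar u]$ of $L^2(\Omega)$ into itself. It therefore has a fixed point [18]. ♢

The rest of this section prepares the proof of Theorem 2.1. Since $|S_fv-S_{f'}v|_X\le|f-f'|_{X^*}$, it suffices to treat $f\in L^\infty(\Omega)^m$. Then $u^0:=Gf\in C^1(\bar\Omega)^m$. For $p=(\theta,x)\in[0,\infty)\times\bar\Omega$ and $z\in\mathbf R^m$ we put

$$g(p,z):=u^0(x)+z-k(x,u^0(x)+z)+\theta\mathbf 1,\qquad \gamma(p,z):=\max_i\,(-g_i(p,z)).$$

Here $\theta$ is a homotopy parameter, and we write $x$ for $(0,x)$. There are constants $M,\ell>0$ such that

$$g_i(p,z)\ge z_i-M+\theta,\qquad |g_i(p,z)-g_i(p',z')|\le\ell(|p-p'|+|z-z'|).\tag{2.3}$$

By a *density* we mean a non-negative, bounded, measurable function with compact support, with values in $\mathbf R$ or $\mathbf R^m$.

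**Proposition 2.2.** *Let $\mu$ be a vector density and $e$ a scalar density on $\bar\Omega$, and put $v:=G\mu$. Suppose that, for some $s>0$,*

$$\gamma(x,v)\le s+Ge\ \text{ on }\Omega,\qquad\int_\Omega g(x,v)\cdot\mu\le s,\qquad\int_\Omega e\le s.\tag{2.4}$$

*Then $u:=u^0+v$ satisfies $|u-S_fu|_X^2\le(1+mM(|\Omega|+1))\,s$.*

**Proof.** The function $v':=S_fu-u^0$ solves the obstacle problem with zero force and obstacle $v-g(\cdot,v)\le M\mathbf 1$. Hence $0\le v'\le M\mathbf 1$ and $v-v'\le g(\cdot,v)$. The last inequality gives $\langle Lv,v-v'\rangle\le s$. By (2.4), the function $v+(s+Ge)\mathbf 1$ lies above the obstacle. Therefore

$$\langle Lv',v'-v\rangle\le\langle Lv',(s+Ge)\mathbf 1\rangle=\int_\Omega|v'|(s+e)\le mM(|\Omega|+1)s.$$

Adding the two inequalities proves the assertion. ♢

Now let $N\ge3$. Let $\Gamma(y)=c_N|y|^{2-N}$ be the fundamental solution of $-\Delta$, and write $\Gamma\nu$ for $\Gamma*\nu$. The next definition describes a spike standing over the state $z$.

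**Definition 2.1.** A *cluster* is a pair $c=(\nu,e)$ of a vector density and a scalar density on $\mathbf R^N$ with $\int|\nu|=1$. Its *direction* is $\xi(c):=\int\nu$. Its *defect* over $(p,z)$ is

$$d(p,z,c):=\max\Big\{\int g(p,U)\cdot\nu,\ \ \int e,\ \ \sup_{\mathbf R^N}\big(\gamma(p,U)-\Gamma e\big)\Big\},\qquad U:=z+\Gamma\nu .$$

We put $\sigma(p,z):=\inf_c d(p,z,c)$.

The functions $d(\cdot,\cdot,c)$ and $\sigma$ are non-negative and $\ell$-Lipschitz. Moreover,

$$d(p,z,c)\ge z\cdot\xi(c)-M+\theta,\qquad\sigma(p,z)\le|\gamma(p,z)|.\tag{2.5}$$

The first inequality follows from (2.3). For the second, take $e=0$, choose $i$ with $g_i(p,z)=-\gamma(p,z)$, and spread a unit mass in the $i$-th component uniformly over a ball whose radius tends to infinity.

The scaling $(\nu,e)\mapsto r^{-2}(\nu,e)(\cdot/r)$ dilates the potentials without changing their values, and it multiplies all the above integrals by $r^{N-2}$. Thus any pair with $\int|\nu|>0$ can be scaled to a cluster.

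**Proposition 2.3.** *Let either $D=\mathbf R^N$, $H=\Gamma$ and $p(x)\equiv p$, or $D=\bar\Omega$, $H=G$ and $p(x)=(0,x)$. Let $c_1,\dots,c_J$ be clusters, and let $\rho_1,\dots,\rho_J,e_0$ be scalar densities supported in the interior of $D$. For $z\in\mathbf R^m$ and $s\ge0$, put*

$$\mu:=\sum_j\rho_j\,\xi(c_j),\qquad U:=z+H\mu,\qquad E:=\int(s+He_0)|\mu|.$$

*Suppose that*

$$\gamma(p(x),U(x))\le s+He_0(x)\ \text{ on }D,\qquad d(p(x),U(x),c_j)\le s+He_0(x)\ \text{ if }\rho_j(x)>0.\tag{2.6}$$

*Then for every $\eta>0$ there are densities $\tilde\mu,\tilde e$ on $D$ such that $\int\tilde\mu=\int\mu$ and, with $\tilde U:=z+H\tilde\mu$,*

$$\gamma(p(\cdot),\tilde U)\le s+\eta+H\tilde e,\qquad\int g(p(\cdot),\tilde U)\cdot\tilde\mu\le E+\eta,\qquad\int\tilde e\le E+\int e_0+\eta.\tag{2.7}$$

*In particular, if $D=\mathbf R^N$ and $\int|\mu|>0$, then for every $\eta>0$ there is a cluster $c$ with*

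$$\xi(c)=\frac{\int\mu}{\int|\mu|},\qquad d(p,z,c)\le s+\eta+\big(1+\sup\Gamma|\mu|\big)\frac{\int e_0}{\int|\mu|}.\tag{2.8}$$

**Proof.** For $y$ in a compact subset of the interior of $D$, the kernel $H(x,y)$ has three properties. It is bounded by $C\Gamma(x-y)$. It is uniformly continuous on $\{|x-y|\ge t\}$ for each $t>0$. Finally, $H(x,y)/\Gamma(x-y)\to1$ uniformly as $|x-y|\to0$.

Divide $\mathbf R^N$ into cubes $Q$ of side $\varepsilon$. For each pair $\alpha=(Q,j)$ with $m_\alpha:=\int_Q\rho_j>0$, choose $y_\alpha\in Q$ so that distinct points $y_\alpha$ are at distance at least $2b\varepsilon$, where $b=b(J)>0$. Write $c_j=(\nu_j,e_j)$ and put

$$r_\alpha:=m_\alpha^{1/(N-2)},\qquad(\nu_\alpha,e_\alpha):=r_\alpha^{-2}(\nu_j,e_j)\Big(\frac{\cdot-y_\alpha}{r_\alpha}\Big),$$

$$\tilde\mu:=\sum_\alpha\nu_\alpha,\qquad\tilde e:=e_0+\sum_\alpha e_\alpha .$$

Then $\int\nu_\alpha=m_\alpha\xi(c_j)$, so $\int\tilde\mu=\int\mu$. Since $r_\alpha\le C\varepsilon^{N/(N-2)}$, the pair $(\nu_\alpha,e_\alpha)$ is supported in $B(y_\alpha,b\varepsilon/2)$ for small $\varepsilon$.

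We claim that, uniformly in $x\in D$ as $\varepsilon\to0$,

$$\sum_{|x-y_\alpha|\ge b\varepsilon}H\nu_\alpha(x)=H\mu(x)+o(1).\tag{2.9}$$

Fix $t>0$ and let $\varepsilon<t$. The terms with $|x-y_\alpha|\le t$ contribute at most $C\sum\varepsilon^N|x-y_\alpha|^{2-N}\le Ct^2$. The pieces $\rho_j1_Q\,\xi(c_j)$ of $\mu$ with $|x-y_\alpha|\le t$ also contribute at most $Ct^2$ to $H\mu(x)$. The remaining parts of the two sides differ by $o(1)$, by the uniform continuity of $H$. As $t$ is arbitrary, (2.9) follows.

Outside the disjoint balls $B(y_\alpha,b\varepsilon)$ we thus have $\tilde U=U+o(1)$. There the first inequality of (2.7) follows from (2.6). The potentials $\Gamma\nu_\alpha$ and $\Gamma e_\alpha$ are uniformly bounded, so in $B(y_\alpha,b\varepsilon)$ we have

$$\tilde U=U(y_\alpha)+\Gamma\nu_\alpha+o(1),\qquad H\tilde e\ge He_0(y_\alpha)+\Gamma e_\alpha-o(1).$$

By (2.6) and the uniform continuity of $U$ and $He_0$,

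$$d_\alpha:=d(p(y_\alpha),U(y_\alpha),c_j)\le s+He_0(y_\alpha)+o(1).$$

The definition of the defect now gives $\gamma(p(\cdot),\tilde U)\le d_\alpha+\Gamma e_\alpha+o(1)\le s+H\tilde e+o(1)$ in this ball. It also gives

$$\int g(p(\cdot),\tilde U)\cdot\nu_\alpha\le m_\alpha(d_\alpha+o(1)),\qquad\int e_\alpha\le m_\alpha d_\alpha .$$

Since $\sum m_\alpha d_\alpha\le E+o(1)$, we obtain (2.7) for small $\varepsilon$. Finally, (2.8) follows by scaling, because $\int(\Gamma e_0)|\mu|=\int e_0\,\Gamma|\mu|$. ♢

Let $\mathcal C(p,z,s)$ be the smallest closed convex cone containing $0$ and the directions of all clusters with $d(p,z,c)\le s$. The next result says that moving backwards along such directions costs no additional defect.

**Proposition 2.4.** *If $0\ne\zeta\in\mathcal C(p,z,s)$ and $\gamma(p,z-t\zeta)\le s$ for $0\le t\le1$, then $\sigma(p,z-\zeta)\le s$.*

**Proof.** Let $\eta>0$. Choose a finite sum $\zeta'=\sum a_j\xi(c_j)\ne0$ with $a_j>0$, $d(p,z,c_j)\le s$ and $|\zeta-\zeta'|\le\eta$. Let $\rho$ be a multiple of the indicator function of a thin spherical shell, chosen so that $\Gamma\rho\le1$ everywhere and $\Gamma\rho\ge1-\eta$ on the shell.

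The function $U:=z-\zeta+(\Gamma\rho)\zeta'$ stays within $\eta$ of the segment from $z-\zeta$ to $z$. On the shell it is within $\eta(1+|\zeta|)$ of $z$. Apply (2.8) over the state $z-\zeta$, with $\rho_j=a_j\rho$ and $e_0=0$. This gives $\sigma(p,z-\zeta)\le s+\ell\eta(1+|\zeta|)+\eta$. ♢

## 3. Proof of the existence theorems

We first introduce the penalized problem for $N\ge3$. Fix $\delta\in(0,1)$, and put $R:=2m(M+2)+1$ and $T:=M+R+2$. The defects are equi-Lipschitz, so there is a sequence of clusters $c_j$ such that

$$\min_{j\le n}d(p,z,c_j)\to\sigma(p,z)\quad\text{uniformly for }p\in[0,T]\times\bar\Omega,\ |z|\le R.\tag{3.1}$$

Define

$$r_n(s):=\exp(-n(2\delta-s)),\qquad\beta_n(s):=(r_n(s)^{-2}-1)^+ .$$

For $\theta\in[0,T]$ we consider the following equation for $v\in C(\bar\Omega)^m$:

$$v=G\mu,\qquad\mu(x)=\sum_{j=1}^n\beta_n\big(d((\theta,x),v(x),c_j)\big)\,\xi(c_j).\tag{3.2}$$

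A cluster of defect $s<2\delta$ thus acts on the length scale $r_n(s)$, and clusters of defect at least $2\delta$ do not act.

**Lemma 3.1.** *There is an $n$ for which no solution $(\theta,v)$ of* (3.2) *satisfies*

$$|v|\le R,\qquad\gamma((\theta,x),v(x))\le-\delta\ \text{ on }\bar\Omega,\qquad\min_{x\in\bar\Omega}\sigma((\theta,x),v(x))=\delta.$$

**Proof.** Suppose that for each $n$ there is such a solution $(\theta_n,v_n)$, with right-hand side $\mu_n$ and minimum point $x_n$. Along a subsequence, $(\theta_n,x_n)\to p=(\theta_0,x_0)$. Below, $o(1)$ refers to $n\to\infty$, and $B_r$ is the ball of radius $r$ about the origin.

*(Step 1) Reduction to Newtonian potentials.* Take coordinates $y$ centred at $x_0$. If $x_0\in\partial\Omega$, take boundary normal coordinates which are isometric at $x_0$, and extend all functions evenly in $y_N$. In a fixed ball we then have

$$-\operatorname{div}(A\nabla v_n)=a_0\,(\mu_n-v_n)$$

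in the weak sense, where $A$ and $a_0$ are Lipschitz, $A$ is uniformly elliptic, $A(0)=I$ and $a_0(0)=1$.

The Dirichlet Green function $\mathcal G$ of $-\operatorname{div}(A\nabla\cdot)$ in this ball satisfies $\mathcal G(y,y')\le C\Gamma(y-y')$ by [15]. Moreover, $\mathcal G(y,y')/\Gamma(y-y')\to1$ as $y,y'\to0$. Indeed, with $t=|y-y'|$, the functions $t^{N-2}\mathcal G(y'+t\,\cdot,y')$ are locally equicontinuous away from the origin. Each of their limits is a fundamental solution of $-\Delta$ bounded by $C\Gamma$, and so equals $\Gamma$.

Let $y_n\to0$ be the coordinate of $x_n$, and let $\bar\mu_n$ be the restriction of $\mu_n$ to $B(y_n,1/n)$. By the maximum principle, $0\le\mathcal G(a_0\bar\mu_n)\le v_n+\mathcal G(a_0v_n)\le C\mathbf 1$. The bounded function $v_n-\mathcal G(a_0\bar\mu_n)$ solves an equation with bounded right-hand side in $B(y_n,1/n)$. By the interior Hölder estimate, its oscillation on $B(y_n,1/n^2)$ tends to zero.

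We now translate $y_n$ to the origin. We have found a bounded sequence $z_n\in\mathbf R^m$ such that

$$\Gamma|\bar\mu_n|\le C\ \text{ on }\mathbf R^N,\qquad U_n:=z_n+\Gamma\bar\mu_n=v_n+o(1)\ \text{ uniformly on }B_{1/n^2}.\tag{3.3}$$

Write $\mu_n=\sum_{j\le n}\beta_n(d_{n,j})\xi(c_j)$, where $d_{n,j}(y)$ is the defect occurring in (3.2). Uniformly on $B_{1/n^2}$ and in $j$,

$$d_{n,j}=d(p,U_n,c_j)+o(1),\qquad\gamma(p,U_n)\le-\delta+o(1).\tag{3.4}$$

*(Step 2) A monotone curve.* For $r>0$ put

$$W_n(r):=z_n+\int_{|y|\ge r}\Gamma(y)\bar\mu_n(y)\,dy,\qquad\omega_n(r):=\int\frac{r\,|\bar\mu_n(y)|}{(r+|y|)^{N-1}}\,dy .$$

The mean of $|\Gamma(x-y)-\Gamma(y)1_{\{|y|\ge r\}}|$ over $x\in B_r$ is at most $Cr(r+|y|)^{1-N}$. This fact, Fubini's theorem and (3.3) give

$$\frac1{|B_r|}\int_{B_r}\big(|U_n-W_n(r)|+r^2|\bar\mu_n|\big)\le C\omega_n(r),\qquad\int_0^\infty\omega_n(r)\frac{dr}r\le C.\tag{3.5}$$

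The functions $V_n(s):=W_n(r_n(s))$, $\delta<s<2\delta$, are uniformly bounded and non-increasing in each component. By Helly's theorem we may assume that they converge pointwise to a function $V$.

Let $\delta<a'<b'<2\delta$. Splitting the integral defining $\omega_n$ at $|y|=r_n(a')$ and $|y|=r_n(b')$, we get

$$\omega_n(r)\le C|V_n(a')-V_n(b')|+C\big(r_n(a')/r\big)^{N-2}+Cr/r_n(b').$$

Let $a\le s$ be continuity points of $V$. Taking $a'<a$ and $b'>s$, and letting $a'\uparrow a$ and $b'\downarrow s$ after $n\to\infty$, we obtain

$$\limsup_{n\to\infty}\ \sup_{r_n(a)\le r\le r_n(s)}\omega_n(r)\le C|V(a)-V(s)|.\tag{3.6}$$

In particular, $\omega_n(r_n(s))\to0$ at every continuity point $s$.

*(Step 3) A lower bound for $\sigma$.* Let $s$ be a continuity point. By (3.5) and (3.6), there are points $y_n'\in B_{r_n(s)}$ with $U_n(y_n')\to V(s)$ and $r_n(s)^2|\mu_n(y_n')|\to0$. For large $n$ this gives $\sum_j\beta_n(d_{n,j}(y'_n))<\beta_n(s)$, so that $d_{n,j}(y_n')>s$ for all $j\le n$. Hence (3.1) and (3.4) yield

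$$\sigma(p,V(s))\ge s,\qquad\gamma(p,V(s))\le-\delta.\tag{3.7}$$

*(Step 4) Cutting clusters out of $\mu_n$.* Fix $\delta<s<s'<2\delta$ and $\kappa\in(0,1)$. The constants $C$ below do not depend on these three numbers, and $C_\kappa$ depends on $\kappa$ but not on $s,s'$. Put

$$\mu_n':=\sum_{j\le n}1_{\{d_{n,j}\le s'\}}\beta_n(d_{n,j})\xi(c_j),\qquad q_n(r):=\int_{B_r}\mu_n' .$$

Since $|\mu_n-\mu_n'|\le n\,r_n(s')^{-2}$, we have

$$\sup\Gamma\big(|\mu_n-\mu_n'|1_{B_{2r_n(s)}}\big)\le Cn\exp(-2n(s'-s))\to0.\tag{3.8}$$

We also need a lower bound for $|q_n|$. By (3.1) there are $j_n\le n$ with $d_{n,j_n}(0)\to\delta$. Moreover, $|\nabla v_n|\le C\sup|\mu_n|\le Cn\exp(4n\delta)$. So $d_{n,j_n}=\delta+o(1)$ on the ball of radius $\exp(-5n\delta)$, and $|\mu_n'|\ge1$ there for large $n$. Thus, for large $n$,

$$\exp(-Cn)\le|q_n(r)|\le C\qquad\text{for }r_n(\delta)\le r\le2r_n(s).\tag{3.9}$$

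Put $\Theta_n(r):=|q_n((1+\kappa)r)|/|q_n(r)|-1\ge0$. We claim that for each $r\in[r_n(\delta),r_n(s)]$ there is a cluster $c$ with

$$\xi(c)=\frac{q_n(r)}{|q_n(r)|},\qquad d(p,W_n(r),c)\le s'+C_\kappa\omega_n(r)+C\Theta_n(r)+o(1),\tag{3.10}$$

where $o(1)$ is uniform in $r$.

To see this, let $r':=(1+\kappa)r$ and

$$\mu:=\mu_n'1_{B_r},\qquad e_0:=\ell\,|\mu_n'|1_{B_{r'}\setminus B_r},\qquad U:=W_n(r)+\Gamma\mu .$$

Then

$$\begin{aligned}U_n(x)-U(x)={}&\Gamma(\mu_n'1_{B_{r'}\setminus B_r})(x)+\Gamma((\mu_n-\mu_n')1_{B_{r'}})(x)\\&+\int_{|y|\ge r'}(\Gamma(x-y)-\Gamma(y))\bar\mu_n\,dy-\int_{r\le|y|<r'}\Gamma(y)\mu_n\,dy .\end{aligned}$$

If $|x|\le(1+\kappa/2)r$, the last two integrals are bounded by $C_\kappa\omega_n(r)$. By (3.8), for such $x$,

$$\ell\,|U_n(x)-U(x)|\le\Gamma e_0(x)+C_\kappa\omega_n(r)+o(1).$$

If $|x|>(1+\kappa/2)r$, then $|U(x)-W_n(r)|\le C_\kappa\omega_n(r)$. In addition, $\gamma(p,W_n(r))\le C\omega_n(r)+o(1)$ by (3.4) and (3.5).

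Together with (3.4), these estimates show that (2.6) holds on $\mathbf R^N$, with $s'+C_\kappa\omega_n(r)+o(1)$ in place of $s$. Since $\Gamma|\mu|\le C$ and $\int e_0=\ell\,\Theta_n(r)\int|\mu|$, the claim follows from (2.8).

*(Step 5) An upper bound for $\sigma$.* Let $s$ be a continuity point, let $\delta<a<s$, and put $I_n:=[r_n(a),r_n(s)]$. The measure of $I_n$ with respect to $dr/r$ is $n(s-a)$. By (3.5), the mean of $\omega_n$ over $I_n$ tends to zero. By (3.9) and cancellation of the overlapping parts,

$$\int_{I_n}\log(1+\Theta_n)\frac{dr}r=\int_{I_n}\big(\log|q_n((1+\kappa)r)|-\log|q_n(r)|\big)\frac{dr}r\le Cn\kappa .$$

Chebyshev's inequality gives radii in $I_n$ at which $\omega_n\to0$ and $\log(1+\Theta_n)\le3C\kappa/(s-a)$. We also have $|W_n(r)-V_n(s)|\le|V_n(a)-V_n(s)|$ on $I_n$. Hence (3.10) implies

$$\sigma(p,V(s))\le s'+\ell|V(a)-V(s)|+C\big(\exp(3C\kappa/(s-a))-1\big).$$

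Let $\kappa\to0$, and then $a\uparrow s$ and $s'\downarrow s$. In view of (3.7),

$$\sigma(p,V(s))=s\quad\text{at every continuity point }s\text{ of }V.\tag{3.11}$$

*(Step 6) Differentiation of the curve.* Since $V$ is monotone, it has a point of differentiability $s$. Put $\zeta:=-V'(s)$. As $\sigma$ is Lipschitz, (3.11) shows that $\zeta\ne0$. We claim that

$$\zeta\in\mathcal C:=\mathcal C(p,V(s),s+2\eta)\qquad\text{for every }\eta\in(0,2\delta-s).\tag{3.12}$$

Use Step 4 with $s'=s+\eta$, and with $\kappa$ so small that $C\sqrt\kappa\le\eta/3$ for the constant $C$ of (3.10). Let $a<s$ be a continuity point. If $a$ is close enough to $s$, then by (3.6), for large $n$,

$$C_\kappa\omega_n(r)+\ell|W_n(r)-V(s)|\le\eta/3\qquad\text{on }I_n=[r_n(a),r_n(s)].$$

By (3.10), therefore, $q_n(r)\in\mathcal C$ whenever $n$ is large, $r\in I_n$ and $\Theta_n(r)\le\sqrt\kappa$.

Let $d\pi:=(N-2)c_Nr^{1-N}dr$. Integration by parts gives

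$$\int_{I_n}q_n\,d\pi=\int_{|y|\in I_n}\Gamma(y)\mu_n'\,dy-\Big[c_Nr^{2-N}q_n(r)\Big]_{r_n(a)}^{r_n(s)}\ \longrightarrow\ V(a)-V(s),$$

by (3.5), (3.6) and (3.8). As $q_n\ge0$, we also have $\int_{I_n}|q_n|\,d\pi\to|V(a)-V(s)|$. The substitution $r\mapsto(1+\kappa)r$ gives

$$\int_{I_n}\Theta_n|q_n|\,d\pi\le\big((1+\kappa)^{N-2}-1\big)\int_{I_n}|q_n|\,d\pi+C\omega_n(r_n(s))\le C\kappa|V(a)-V(s)|+o(1).$$

So the radii with $\Theta_n>\sqrt\kappa$ contribute at most $C\sqrt\kappa\,|V(a)-V(s)|+o(1)$ to $\int_{I_n}q_n\,d\pi$. The integral over the other radii belongs to $\mathcal C$. Consequently,

$$\operatorname{dist}(V(a)-V(s),\mathcal C)\le C\sqrt\kappa\,|V(a)-V(s)|.$$

Divide by $s-a$, let $a\uparrow s$, and then let $\kappa\to0$. This proves (3.12).

For $0<t\le\delta/(\ell|\zeta|)$, (3.7) shows that $\gamma(p,\cdot)\le0$ on the segment from $V(s)$ to $V(s)-t\zeta$. Proposition 2.4 gives $\sigma(p,V(s)-t\zeta)\le s+2\eta$ for all small $\eta$, and hence $\sigma(p,V(s)-t\zeta)\le s$. Let $t\downarrow0$ through values for which $s+t$ is a continuity point. By (3.11),

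$$s+t=\sigma(p,V(s+t))\le\sigma(p,V(s)-t\zeta)+o(t)\le s+o(t),$$

which is a contradiction. ♢

**Proof of Theorem 2.1:** By Proposition 2.2, it suffices to obtain (2.4) with $s=C\delta$, where $\delta\in(0,1)$ is arbitrary and $C$ is independent of $\delta$. We distinguish the cases (A) $N\ge3$ and (B) $N\le2$.

*(Case (A))* Every solution of (3.2) satisfies $v\ge0$ and $|v|\le R-1$. Indeed, only clusters of defect less than $2$ act, so (2.5) gives $(v-(M+2)\mathbf 1)\cdot\mu\le0$. Hence the function $\phi:=\frac12v\cdot v-(M+2)\mathbf 1\cdot v$ satisfies $L\phi\le-\frac12v\cdot v\le0$. Thus $\phi\le0$, which implies $|v|\le2m(M+2)$.

Take $n$ from Lemma 3.1. Let $\mathcal U$ be the set of $(\theta,v)\in[0,T]\times C(\bar\Omega)^m$ such that

$$|v|<R,\qquad\gamma((\theta,\cdot),v)<0,\qquad\sigma((\theta,\cdot),v)>\delta\qquad\text{on }\bar\Omega .$$

This set is bounded and relatively open. On its closure we have $\gamma\le-\delta$, because $\sigma\le|\gamma|$. By the bound just proved and Lemma 3.1, no solution of (3.2) lies on the relative boundary of $\mathcal U$.

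The mapping $(\theta,v)\mapsto G\mu$ defined by (3.2) is continuous and compact. So the Leray–Schauder degree of $v\mapsto v-G\mu$ on the section of $\mathcal U$ at $\theta$ is independent of $\theta$ [13]. For $\theta=T$ and $|v|\le R$, all defects are at least $2$ by (2.5). Hence $\mu=0$ there, and $(T,0)\in\mathcal U$. The degree is therefore $1$, and (3.2) has a solution $(0,v)\in\mathcal U$.

For this solution, $\mu=\sum\rho_j\xi(c_j)$, with $d(x,v(x),c_j)<2\delta$ wherever $\rho_j(x)>0$. Moreover $\gamma(x,v)<0$ and $\int|\mu|=\int|v|\le R|\Omega|$. Cut off the $\rho_j$ in a boundary layer so thin that $v$ changes uniformly by less than $\delta/\ell$. Then Proposition 2.3 applies with $D=\bar\Omega$, $z=0$, $e_0=0$, $s=3\delta$ and $\eta=\delta$. It gives (2.4) with $s=(4+3R|\Omega|)\delta$.

*(Case (B))* Here the usual penalization suffices. Consider

$$v_n=G\mu_n,\qquad \mu_{n,i}=n\,(-g_i(x,v_n))^+ .$$

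By (2.3) and the maximum principle, every solution satisfies $0\le v_n\le M\mathbf 1$, also when the factor $n$ is replaced by any number in $[0,n]$. So a solution exists by the Leray–Schauder theorem. We have $\int|\mu_n|=\int|v_n|\le C$, $|v_n|_X\le C$ and $|\mu_n|\le Cn$. The local $W^{2,q}$-estimates, rescaled to balls of radius $n^{-1/2}$, give $|\nabla v_n|\le C\sqrt n$.

Suppose that $g_i(x_n,v_n(x_n))\le-\delta$ for some $i$ and infinitely many $n$. Then $\mu_{n,i}\ge n\delta/2$ on $\Omega\cap B(x_n,c\delta n^{-1/2})$, so this set carries a mass of at least $c\delta^{N+1}n^{1-N/2}$. For $N=1$ this contradicts the bound on the total mass. For $N=2$, the mass is at most $\langle Lv_{n,i},\varphi\rangle\le C|\varphi|_{H^1}$ for any $\varphi\ge0$ with $\varphi\ge1$ on the disc. Since the capacity of the disc tends to zero, this is again a contradiction.

Thus $\gamma(x,v_n)\le\delta$ for large $n$. Since $g(x,v_n)\cdot\mu_n\le0$, (2.4) holds with $e=0$ and $s=\delta$. ♢

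**Proof of Theorem 2.2:** Smooth functions $h$ are dense in $X$ and can be absorbed into $k$. So it suffices to approximate $h=0$. By Theorem 2.1, choose $u_n$ such that $\phi_n:=u_n-S_fu_n\to0$ in $X$.

(a) The function $u_n$ solves $P(f+L\phi_n,\phi_n)$.

(b) The function $u_n':=S_fu_n$ solves $P(f,h_n)$ with $h_n:=k(\cdot,u_n)-k(\cdot,u_n')$. Clearly $h_n\to0$ in $L^2$, and it remains to estimate $\nabla h_n$.

As in Proposition 2.2, $u_n'=u^0+v_n'$ with $0\le v_n'\le M\mathbf 1$ and $Lv_n'\ge0$. Testing $Lv'_{n,i}\ge0$ with $(M-v'_{n,i})\varphi^2$, first for bounded $\varphi$, we obtain

$$\int_\Omega\varphi^2(1+|\nabla u_n'|)^2\le C|\varphi|_{H^1}^2,\qquad\forall\varphi\in H^1(\Omega).$$

The derivative $Dk$ is bounded and continuous, and $u_n'$ is uniformly bounded. So for every $\eta>0$ we have $|Dk(\cdot,u_n)-Dk(\cdot,u_n')|\le\eta+C_\eta|\phi_n|$. By the chain rule,

$$|\nabla h_n|\le C|\nabla\phi_n|+C(\eta+C_\eta|\phi_n|)(1+|\nabla u_n'|).$$

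Hence $\limsup|\nabla h_n|_{L^2}\le C\eta$, and $h_n\to0$ in $X$. ♢

## 4. Proof of the non-existence theorem

We use quasi-continuous representatives on $\bar\Omega$ and the following standard facts (cf. [1]). A non-negative element of $H^1(\Omega)^*$ is a measure on $\bar\Omega$ which does not charge sets of zero capacity, and it acts by integration. Compact sets of finite $\mathcal H^{N-2}$-measure have zero capacity.

If $u$ solves $P(0,0)$ and $\mu_i:=Lu_i$, then (2.2) gives

$$\mu_i\ge0,\qquad u_i=G\mu_i\ge0,\qquad u_i=k_i(\cdot,u)\quad\mu_i\text{-a.e.}\tag{4.1}$$

Testing $L(v-w)$ with $(v-w)^+$ proves the following domination principle for $v,w\in H^1(\Omega)$:

$$Lv\ge0,\quad Lw\ge0,\quad v\le w\ \ (Lv)\text{-a.e.}\quad\Longrightarrow\quad v\le w.\tag{4.2}$$

In the example, $u_2$ measures the distance of $u_1$ from a target $\Phi_\infty$ which no solution can attain. On the other hand, a positive $u_2$ forces $u_1$ so close to the target that $u_2$ would have to be smaller than it is.

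**The potentials.** Let $O$ and $O'$ be open balls with disjoint closures in $\Omega$. Let $I\subset O$ be a closed $(N-1)$-dimensional cube, and take one of its vertices as the origin. The set $\Omega\setminus I$ is connected.

Divide $I$ into $n^{N-1}$ equal cubes, and let $\Sigma_n$ be the union of their $(N-2)$-dimensional faces. Each $\Sigma_n$ contains $0$, and it is connected if $N\ge3$. The set $\Sigma:=\bigcup_n\Sigma_n$ has zero capacity.

Let $\nu_n$ and $\nu_\infty$ be the multiples of $\mathcal H^{N-2}|_{\Sigma_n}$ and $\mathcal H^{N-1}|_I$ with total mass $\varepsilon_0>0$. Put $\Phi_n:=G\nu_n$ and $\Phi_\infty:=G\nu_\infty$. The function $\Phi_n:\bar\Omega\to(0,\infty]$ is continuous, infinite exactly on $\Sigma_n$, and smooth elsewhere. The function $\Phi_\infty$ is positive and bounded. Since $\nu_n\to\nu_\infty$ weakly, $\Phi_n\to\Phi_\infty$ locally uniformly on $\bar\Omega\setminus I$. We fix $\varepsilon_0$ so small that

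$$\Phi_\infty\le\tfrac14\ \text{ on }\bar\Omega,\qquad\Phi_n\le\tfrac14\ \text{ on }\bar\Omega\setminus O\ \text{ for all }n.\tag{4.3}$$

If $\Phi$ is a finite positive combination of the $\Phi_n$, then $\min\{\Phi,1\}$ is Lipschitz continuous. As a minimum of two supersolutions it satisfies $L\min\{\Phi,1\}\ge0$, and this measure is supported in $\{\Phi\ge1\}$.

For $\lambda>0$ put $\tau(\lambda):=\sqrt{\log(3+1/\lambda)}$ and, with the convention $0\cdot\infty=0$,

$$\Psi(x,\lambda):=\sum_{n\ge1}(1-|\tau(\lambda)-n|)^+\Phi_n(x).$$

This function is lower semicontinuous, and it is continuous at points with $x\notin\Sigma$.

Choose $C_1>1$ with $G\ge1/C_1$ everywhere and $G\le C_1$ on $\bar O\times\bar O'$. Put

$$\varepsilon(\lambda):=\sup\{|\tau(\lambda')-\tau(\lambda)|;\ \lambda/C_1\le\lambda'\le C_1\lambda\},$$

$$\Psi^\pm_\lambda:=\sum_{n\ge1}\big(1-|\tau(\lambda)-n|\pm\varepsilon(\lambda)\big)^+\Phi_n .$$

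Then $0<\varepsilon(\lambda)\to0$ as $\lambda\to0$, and

$$\Psi_\lambda^-\le\Psi(\cdot,\lambda')\le\Psi_\lambda^+\qquad\text{if }\lambda/C_1\le\lambda'\le C_1\lambda.\tag{4.4}$$

As $\lambda\to0$, the indices occurring in $\Psi^\pm_\lambda$ tend to infinity and the sums of the weights tend to $1$. Therefore

$$\alpha(\lambda):=\sup_{O'}\Big(|\Psi^+_\lambda-\Phi_\infty|+\Big|\frac{\Psi^-_\lambda}{1+\varepsilon(\lambda)}-\Phi_\infty\Big|\Big)\to0 .$$

Let $c_0:=\frac14\inf_{O'}\Phi_\infty>0$. Fix $\lambda_*\in(0,|\Omega|)$ such that $\varepsilon<\frac12$ and $\alpha\le2c_0$ on $(0,\lambda_*]$. Choose a smooth non-decreasing function $\psi$ on $\mathbf R$, vanishing exactly on $(-\infty,0]$ and constant near $+\infty$, such that

$$2|\Omega|\sup\psi\le\lambda_*,\qquad|\Omega|\,\psi(\alpha(\lambda)^2)<\lambda\quad\text{for }0<\lambda\le\lambda_*.\tag{4.5}$$

This is possible. It suffices that $2|\Omega|\psi(t)\le\inf(\{\lambda\le\lambda_*;\ \alpha(\lambda)^2\ge t\}\cup\{\lambda_*\})$ for $t>0$, and the right-hand side is positive and non-decreasing in $t$.

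**The obstacles.** Let $F$ be the set of $(x,r,\lambda)\in O\times(-1,1)\times(0,2)$ such that

$$\Psi(x,\lambda)>1\qquad\text{and, in case }N\ge3,\qquad r>\tfrac12\ \text{ or }\ |x|<\lambda .$$

This set is open. By (4.3) and the continuity and convergence properties above, every $(x,r,\lambda)\in\bar F$ satisfies $x\in\bar O$, $r\le1$ and

$$\begin{cases}\Psi(x,\lambda)\ge1\ \text{ or }\ x\in\Sigma,&\text{if }\lambda>0,\\ x\in I,&\text{if }\lambda=0,\\ r\ge\frac12\ \text{ or }\ x=0,&\text{if }\lambda=0\text{ and }N\ge3.\end{cases}\tag{4.6}$$

Let $\phi_+$ and $\phi_-$ be smooth non-negative functions on $\mathbf R^{N+2}$ which are positive exactly on $F$ and on the complement of $\bar F$, respectively. Let $\chi\in C_c^\infty(\Omega\times\mathbf R^2)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $\bar F$. Let $\chi'\in C^\infty(\mathbf R^N)$ satisfy $0\le\chi'\le1$ and be positive exactly on $O'$. With $\chi$ and $\phi_\pm$ evaluated at $(x,u_1,u_2)$, define

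$$k_1(x,u):=-1+\chi\,(1+u_1+\phi_+-\phi_-),$$

$$k_2(x,u):=\begin{cases}\chi'(x)\,\psi\big((u_1-\Phi_\infty(x))^2\big),&N\ge3,\\[2pt] \chi'(x)\big\{\psi\big((u_1-\Phi_\infty(x))^2\big)+\psi(c_0-u_3)\big\},&N=2.\end{cases}$$

If $N=2$, let $k_3$ be a smooth compactly supported function of $u_1$ alone, equal to $u_1-\frac12$ for $0\le u_1\le1$. All remaining $k_i$ are put equal to $-1$.

Then $k$ is smooth, bounded with each of its derivatives, and independent of $x$ outside a compact subset of $\Omega$. For $u_1\ge0$ we have

$$k_1>u_1\ \text{ if }(x,u_1,u_2)\in F,\qquad k_1<u_1\ \text{ if }(x,u_1,u_2)\notin\bar F.\tag{4.7}$$

**Proof of Theorem 2.3:** (a) Suppose that $u$ solves $P(0,0)$. By (4.1) and (4.7),

$$(x,u_1,u_2)\notin F\ \text{ a.e. on }\Omega,\qquad(x,u_1,u_2)\in\bar F\ \ \mu_1\text{-a.e.}\tag{4.8}$$

Comparison with constants in (4.2) gives $u_1\le1$ and $u_2\le\operatorname{ess\,sup}k_2(\cdot,u)$. By (4.5), $u_2<1$ and

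$$\lambda:=\mu_2(\bar\Omega)=\int_\Omega u_2\le|\Omega|\operatorname{ess\,sup}k_2(\cdot,u)\le\lambda_*.\tag{4.9}$$

*(The case $\lambda=0$)* Here $u_2=0$, so the constraint $u_2\ge k_2(\cdot,u)$ forces $u_1=\Phi_\infty$ on $O'$. By (4.6) and (4.8), $\mu_1$ is supported in $I$. Hence $u_1-\Phi_\infty$ solves $-\Delta w+w=0$ in the connected set $\Omega\setminus I$. By analyticity, $u_1=\Phi_\infty$ a.e. on $\Omega$. In particular, $u_1\le\frac14$ quasi-everywhere.

If $N\ge3$, (4.6) shows that $\mu_1$ is carried by $\{u_1\ge\frac12\}\cup\{0\}$, a set of zero capacity. Then $\mu_1=0$ and $u_1=0\ne\Phi_\infty$, a contradiction.

If $N=2$, then $k_3(u_1)<0\le u_3$ quasi-everywhere, so $\mu_3=0$ and $u_3=0$. But then $k_2(\cdot,u)>0=u_2$ on $O'$, again a contradiction.

*(The case $\lambda>0$)* Now $u_2\ge\lambda/C_1>0$, so $\mu_2$ is carried by $O'$ by (4.1). Hence $u_2$ is continuous on $\bar O$, with $\lambda/C_1\le u_2\le C_1\lambda$ there. By (4.4), (4.6) and (4.8), we have $\Psi_\lambda^+\ge1\ge u_1$ $\mu_1$-a.e. So (4.2) gives

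$$u_1\le\min\{\Psi_\lambda^+,1\}.\tag{4.10}$$

Consider the open set $D:=\{\Psi_\lambda^->1\}$, which lies in $O$ by (4.3). On $D$ we have $\Psi(x,u_2(x))>1$. We claim that $u_1=1$ a.e. on $D$. For $N=2$ this follows at once from (4.8).

Let $N\ge3$. Since $\varepsilon(\lambda)<\frac12$, at least one index $n$ has positive weight in $\Psi^-_\lambda$. The union $\Sigma'$ of the sets $\Sigma_n$ with positive weight is connected, contains $0$, and lies in $D$. Every component of $D$ meets $\Sigma'$, for otherwise $\Psi_\lambda^-$ would be subharmonic on that component with boundary value $1$. Hence $D$ is connected.

By (4.8), $u_1\notin(\frac12,1)$ a.e. on $D$. So $\max\{u_1,\frac12\}$ is an $H^1$-function on $D$ with at most two values, and is therefore constant. Again by (4.8), $u_1=1$ a.e. near $0$. This proves the claim.

Put $b:=\min\{\Psi_\lambda^-/(1+\varepsilon(\lambda)),1\}$. The measure $Lb$ is supported in $D$, so (4.2) gives $b\le u_1$. Together with (4.10), this yields

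$$|u_1-\Phi_\infty|\le\alpha(\lambda)\qquad\text{on }O'.$$

If $N=2$, we also have $u_3\ge k_3(1)=\frac12$ on $D$, so that $u_3\ge b/2$ by (4.2). Hence $u_3\ge c_0$ on $O'$, and the second term of $k_2$ vanishes.

In every dimension, therefore, $k_2(\cdot,u)\le\psi(\alpha(\lambda)^2)$. Now (4.9) and (4.5) give $\lambda\le|\Omega|\psi(\alpha(\lambda)^2)<\lambda$, which is impossible.

(b) Let $k$ be the function of (a) with $m_0$ components, defined for all $x\in\mathbf R^N$ by the same formulas. Take a closed boundary collar in which $k$ is independent of $x$. By reparametrizing the distance to $\partial\Omega$ we obtain $w\in C^\infty(\bar\Omega)^N$ which has zero normal derivative, maps the collar into itself, and satisfies $w(x)=x$ elsewhere. Then $k(w(x),\cdot)=k(x,\cdot)$ on $\bar\Omega$.

Add $N$ unknowns $\hat u=(\hat u_1,\dots,\hat u_N)$ with forces $-\Delta w_j+w_j$ and with constant obstacles below $\min w_j$. Give the original unknowns zero force and the obstacles $k(\hat u,u)$. Any solution must have $\hat u=w$, and then $u$ solves the problem of (a), which is impossible. Further components can be added with constant obstacles. ♢

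## 5. Consequences for the compactness method

**(Weakly continuous obstacles)** For the function $k$ of Theorem 2.3, the mapping $v\mapsto k(\cdot,v)$ is weakly sequentially continuous on $X$, and all the sets $K(v)$ have a common element. The operator $L$ is linear, symmetric and coercive. Thus the existence of strong recovery sequences, condition (K'1) of [11], cannot be dropped from the compactness method even in this setting.

**(Non-local constraints)** Let $\Lambda_\varepsilon v:=\int_\Omega\rho_\varepsilon(\cdot-y)v(y)\,dy$, with a standard mollifier $\rho_\varepsilon$, and replace the obstacle in (1.1) by $k(\cdot,\Lambda_\varepsilon u)$. By (2.1), the mapping $S_f\Lambda_\varepsilon$ is continuous on $L^2(\Omega)^m$, and its range is bounded in $X$. Schauder's theorem therefore gives solutions $u_\varepsilon$, bounded in $X$. Section 5 of [11] asks for the behaviour of such solutions as $\varepsilon\to0$, and treats one unknown in one dimension. For the systems of Theorem 2.3, no weak limit of $u_\varepsilon$ solves the local problem.

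**(Remaining cases)** Proposition 2.1 and Theorem 2.3 decide whether $P(f,0)$ is solvable for all data under (H), for every pair $(N,m)$ except $N=m=2$. Exact solvability is not decided here in that case, nor for $x$-independent obstacles with $N\ge2$ and $2\le m<m_0+N$. Theorems 2.1 and 2.2 do cover these cases. Their proofs use that all components have the same linear operator, and we make no claim for the quasi-linear operators of [11].
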